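# The Price of Combining Online Algorithms under Squared Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ensemble methods for online convex optimization with switching costs play a weighted average of $N$ experts. Over $T$ rounds, their guarantees lose an additive term of order at least $\sqrt T$ to the best expert. We determine how far this meta-regret can be reduced when the switching cost is a squared norm, the domain is bounded, and each convex Lipschitz loss is revealed in full after the decision. In dimension at least two, every method that plays weighted averages of arbitrary experts can be forced to lose $\Omega(\min\{T,\sqrt{T\ln N}\})$, even if the loss never changes. By leaving the convex hull of the experts, a parameter-free algorithm loses only $O(\sqrt{V_f\ln N})$, where $V_f$ is the function variation. This bound is independent of the horizon, the dimension and the norm. On a ball of diameter one with variation budget $1\le V\le T$, the minimax meta-regret is $\Theta(\min\{\sqrt{V\ln N},\,T^{1/3}V^{2/3}\})$. If the square is replaced by any exponent in $[1,2)$, a polynomial dependence on $T$ is unavoidable, already for two experts and $V_f\le1$.**

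## I. Introduction

In online convex optimization with switching costs (SOCO), an agent picks $x_t$ from a convex set $\chi$ and then learns a convex loss $f_t$. With the switching cost $c(v)=\frac12\|v\|^2$, a trajectory $x$ costs
$$\mathrm{Cost}(x)=\sum_{t=1}^T\big(f_t(x_t)+c(x_t-x_{t-1})\big).$$
The drift of the environment is measured by the function variation [3],
$$V_f=\sum_{t=1}^T\max_{x\in\chi}|f_t(x)-f_{t-1}(x)|,\qquad f_0=0 .$$

Liu, Li and Fang [8] seek guarantees for this problem that improve when $V_f$ is small. Their parameter-free method, Hedge-IOMD-SOCO, runs $N$ experts and averages their proposals $u_t^1,\dots,u_t^N$. Its analysis passes through the meta-regret
$$\mathrm{MR}=\mathrm{Cost}(x)-\min_{i\le N}\mathrm{Cost}(u^i),$$
which is bounded by a term of order $\sqrt T$. This is why $V_f$ becomes $\max\{V_f,\sqrt T\}$ in [8, Theorem 5].

Without switching costs, optimistic exponential weights [6], [9] give meta-regret $O(\sqrt{V_f\ln N})$. With switching costs, a change of weights is charged in proportion to the speed of the experts, and $V_f$ does not control that speed. We ask whether the $\sqrt T$ term is then necessary. We show that it is necessary for averaging methods and can be removed by other means.

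### A. Contributions

All results use the full-information model and the normalization of Section I-C. The lower bounds hold on a ball of any norm.

- We give an algorithm with meta-regret $O(\sqrt{V_f\ln N})$ against arbitrary experts. It needs neither $T$ nor $V_f$, and its constant is absolute (Theorems 1 and 5).
- For $1\le V\le T$ and $T\ge12$, we show that the minimax meta-regret under $V_f\le V$ is $\Theta(\min\{\sqrt{V\ln N},T^{1/3}V^{2/3}\})$ (Theorem 2).
- In dimension at least two, we construct one fixed loss on which every averaging method has worst-case meta-regret $\Omega(\min\{T,\sqrt{T\ln N}\})$ (Theorem 3).
- We show that no horizon-free bound exists for the switching cost $\|v\|^\sigma/\sigma$ with $1\le\sigma<2$ (Theorem 4).

### B. Related Work

We group earlier results on combining algorithms by whether movement is charged.

**Without switching costs.** Variation bounds for exponential weights are due to Chiang et al. [6] and Rakhlin and Sridharan [9]. Building the hint from the previous loss is standard in online ensembles [14], and our first stage does the same. Campolongo and Orabona [5] combine a greedy and a strongly adaptive algorithm while retaining an $O(V_f)$ dynamic regret bound.

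**With switching costs.** For metrical task systems, Blum and Burch [4] obtain $1+\varepsilon$ times the cost of the best algorithm plus an additive term. Antoniadis et al. [1] treat changing combinations of predictors, and Rutten et al. [10] study untrusted advice. These guarantees are multiplicative.

Additive guarantees come from SAder [12], which includes each expert's switching cost in its Hedge loss, and from its squared-norm counterpart in [8]. The closest recent result is UDNP, by Zhang, He, Jiang and Lu [11], which builds on [7]. It combines two experts under squared Euclidean switching costs when $f_t$ is known in advance, and it does not need bounded gradients. As Table I shows, the loss to the best expert grows with $T$ in each of these bounds. We know of no earlier horizon-free bound on the meta-regret for general convex losses with switching costs.

*Table I. Meta-regret bounds. The first two rows suppress the dependence on $N$.*

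| Method | Switching cost | $f_t$ seen before acting | Meta-regret |
|---|---|---|---|
| SAder [12] | $\ell_2$ norm | no | $O(\sqrt T)$ |
| Hedge-IOMD-SOCO [8] | squared $\ell_p$ norm | no | $O(\sqrt T)$ |
| UDNP [11], $N=2$ | squared $\ell_2$ norm | yes | $O(1)$ to one expert, $O(\sqrt{T\log T})$ to the other |
| This paper | any squared norm | no | $O(\sqrt{V_f\ln N})$ |

### C. Preliminaries

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $N\ge2$. The agent and the experts start at a common point. In round $t$ the experts announce arbitrary points $u_t^i\in\chi$, the agent chooses $x_t\in\chi$, and the whole function $f_t$ is revealed. An agent is *averaging* if $x_t$ always lies in the convex hull of $u_t^1,\dots,u_t^N$.

**Assumption 1.** The set $\chi$ is compact and convex, with diameter at most 1. Each $f_t$ is convex and 1-Lipschitz.

For the upper bounds we replace $f_t$ by $f_t-\min_\chi f_t$, which leaves $\mathrm{MR}$ unchanged. For these *normalized* losses we write
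$$\theta_t\in\arg\min_\chi f_t,\qquad \delta_t=\max_\chi|f_t-f_{t-1}|,\qquad \Delta_t=\sum_{\tau\le t}\delta_\tau .$$
Then $0\le f_t\le\Delta_t$, $\delta_t\le1$ and $\Delta_T\le 2V_f$.

Rescaling reduces any diameter and switching coefficient to this setting, with some other Lipschitz constant $G$. Theorems 1 and 5 use the Lipschitz constant only through $\delta_t\le1$, so they persist with constants depending on $G$. Our algorithms use $\theta_t$ and $\delta_t$ once $f_t$ is revealed. We make no claim about the cost of computing them. Proofs are in the appendices.

## II. Main Results

Algorithm 1 first forms an optimistic Hedge average $y_t$ of the experts, and then turns $y$ into a cheaper trajectory. We write $\ell_t^i=f_t(u_t^i)+c(u_t^i-u_{t-1}^i)$.

> **Algorithm 1: Freeze-Hedge**
>
> **Initialize:** $0<\eta\le1/240$, $\kappa=10\eta$, $h_0=0$, $y_0=\frac1N\sum_iu_0^i$, and $z_0(a)=y_0$ for $a\in[0,1)$.
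>
> **For** $t=1,2,\dots$:
> 1. Set $w_t^i\propto\exp\big(-\eta\big[\sum_{\tau<t}\ell^i_\tau+f_{t-1}(u_t^i)+c(u_t^i-u_{t-1}^i)\big]\big)$ and $y_t=\sum_iw_t^iu_t^i$.
> 2. Set $s_t=\|y_t-y_{t-1}\|$, $b_t=\min\{1,\sqrt{f_{t-1}(y_t)+s_t^2/2}\}$ and $\alpha_t=\min\{1,\sqrt{h_{t-1}}\}$.
> 3. For $a\ge b_t$, set $z_t(a)=y_t$. For $a<b_t$, set $z_t(a)=(1-\alpha_t)z_{t-1}(a)+\alpha_t\theta_{t-1}$.
> 4. Play $x_t=(1-\kappa)y_t+\kappa\int_0^1z_t(a)\,da$.
> 5. Observe $f_t$ and set $h_t=(1-\alpha_t)h_{t-1}+\delta_t$.

The map $z_t(\cdot)$ is a step function with at most $t+1$ pieces, so the integral is a finite sum.

**Theorem 1.** Under Assumption 1, suppose a positive bound $V\ge V_f$ is known. Then Algorithm 1, suitably tuned and run on blocks of rounds when $2V<\ln N$, ensures for every $T$ that
$$\mathrm{MR}\le 400\sqrt{V\ln N}.$$

The proof rests on two lemmas. Both hold for continuous convex losses with minimum zero on a compact convex set of diameter at most 1, with no Lipschitz bound. Let $\ell_t=f_t(y_t)+s_t^2/2$ be the cost of $y$ in round $t$.

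**Lemma 1.** Let $0<\eta\le1$ and $\rho_t=\min\{\eta\delta_t^2/2,\,2\delta_t\}$. Step 1 ensures
$$\sum_t(1-\eta s_t)\,\ell_t\le\min_i\mathrm{Cost}(u^i)+\frac{\ln N}{\eta}+4\eta\Delta_T+\sum_t\rho_t .$$

Thus Hedge would be horizon-free if the cost of each round were discounted by the factor $1-\eta s_t$. The total discount can be of order $\eta T$, which is the source of the $\sqrt T$ term. The next lemma shows that this discount can be earned online, for every trajectory.

**Lemma 2.** Let $y_0,y_1,\dots$ be any sequence in $\chi$, let $0<\kappa\le1/24$, and let $x_0=y_0$. Steps 2–5 ensure
$$\mathrm{Cost}(x)\le\sum_t\Big(1-\frac{\kappa s_t}{10}\Big)\ell_t+114\,\kappa\,\Delta_T .$$

**Idea of the analysis.** View $z_t(a)$ as a particle that follows $y$ while the predicted cost of $y$ is at most $a^2$, and otherwise nearly freezes. A particle freezes where the loss is low, and it rejoins $y$ only when $y$ is slow. Under a squared cost, extra movement is cheap at exactly those times. The frozen mass is about $\kappa\sqrt{\ell_t}$, and on balance it saves a constant fraction of its share of $\ell_t$. The slow drift toward $\theta_{t-1}$ repairs the damage caused by changes in the loss.

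Playing the mean of a distribution of positions is a familiar device in SOCO [2]. The new ingredient is the rule for freezing and rejoining.

### A. Lower Bound

In this subsection $\chi=\{x:\|x\|\le1/2\}$ and all trajectories start at $0$. The lower bounds hold in expectation for randomized agents, on instances fixed before play. They remain valid if the agent sees $f_t$ before choosing $x_t$. All implied constants are absolute.

**Theorem 2.** Let $T\ge12$ and $1\le V\le T$. For every agent there are $N$ experts and linear losses satisfying Assumption 1 and $V_f\le V$ such that
$$\mathbb E\,\mathrm{MR}=\Omega\big(\min\{\sqrt{V\ln N},\ T^{1/3}V^{2/3}\}\big).$$
A deterministic agent that knows $T$ and $V$ attains this order for all losses satisfying Assumption 1 and $V_f\le V$.

The particles take Algorithm 1 outside the convex hull of the experts. This cannot be avoided.

**Theorem 3.** Let $d\ge2$. There is a convex 1-Lipschitz function $f$ with $|f|\le1/2$, depending only on the norm, with the following property. If $f_1=\dots=f_T=f$ and $T\ge5$, then for every averaging agent there are $N$ experts such that
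$$\mathbb E\,\mathrm{MR}=\Omega\big(\min\{T,\sqrt{T\ln N}\}\big).$$
An averaging agent attains this order for all losses satisfying Assumption 1.

Since $V_f\le1/2$ here, no choice of weights, hints or learning rates removes the $\sqrt T$ term from an ensemble that must handle arbitrary experts. The theorem does not assert that the particular experts of [8] form a hard instance.

Finally, the exponent 2 in Theorem 1 cannot be lowered.

**Theorem 4.** Let the switching cost be $c(v)=\|v\|^\sigma/\sigma$ with $1\le\sigma<2$, and let $T$ be sufficiently large. For every agent there are two experts and linear losses satisfying Assumption 1 and $V_f\le1$ such that
$$\mathbb E\,\mathrm{MR}=\Omega\big(T^{(2-\sigma)/(2\sigma+2)}\big).$$

**Remark 1.** With $N=2^T$, Theorem 2 forces regret $\Omega(T^{1/3}V^{2/3})$ against some comparator. In our construction all experts have the same deterministic step lengths, so knowing or monitoring the comparator's path length does not help. Taking $V=1$ shows that the $O(V_f)$ branch stated in [8, Theorems 1 and 6] cannot hold uniformly over comparators. Taking $V=\sqrt T$ shows the same for the branch $\max\{V_f,\sqrt T\}$ in [8, Theorem 5]. We use none of those statements.

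## III. Extension: Parameter-free Setting

The quantity $\Delta_t$ is observable, so the budget in Theorem 1 can be found by doubling. Restarts are affordable even when the budget is tiny, because the blocked algorithm then moves slowly.

**Theorem 5.** Under Assumption 1, there is a deterministic agent that knows neither $T$ nor $V_f$ and ensures, for every $T$,
$$\mathrm{MR}\le C\sqrt{V_f\ln N},$$
where $C$ is an absolute constant.

## IV. Applications

**Parameter tuning.** The pool in [8] has $O(\log T)$ experts. With Theorem 5 in place of Hedge, the ensemble inherits every cost bound of its best member up to an additive $O(\sqrt{V_f\log\log T})$. This includes the squared $\ell_1$ cost of the caching model in [8]. The dimension enters only through the diameter and the Lipschitz constant.

**Comparators observed after acting.** Suppose that $N$ comparator sequences are revealed with a delay of one round. Use $\tilde u^i_t=u^i_{t-1}$ as experts. For normalized losses, $f_t(u^i_{t-1})\le f_{t-1}(u^i_{t-1})+\delta_t$, so $\mathrm{Cost}(\tilde u^i)\le\mathrm{Cost}(u^i)+2V_f$. The regret to every $u^i$ is therefore $O(V_f+\sqrt{V_f\ln N})$. So constant regret for $V_f=O(1)$, the goal highlighted in [8], is attainable against any fixed number of observable comparators, whatever their path lengths.

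## Appendix A. Proof of Lemma 1

Let $q_t^i\propto\exp(-\eta\sum_{\tau\le t}\ell_\tau^i)$. Let $w_0=q_0$ be uniform, and put $\delta_0=0$. Define
$$\mu_t=-\frac1\eta\ln\sum_iq_{t-1}^ie^{-\eta\ell_t^i}\ge0 .$$
Then $q_t^i=q_{t-1}^ie^{\eta(\mu_t-\ell_t^i)}$, and telescoping gives
$$\sum_t\mu_t\le\min_i\mathrm{Cost}(u^i)+\frac{\ln N}{\eta}.\tag{1}$$

We have $q_t^i\propto w_t^ie^{-\eta\xi^i}$ with $\xi^i=(f_t-f_{t-1})(u_t^i)\in[-\delta_t,\delta_t]$. Hence $|\ln(w_t^i/q_t^i)|\le2\eta\delta_t$. Hoeffding's lemma also gives
$$\mathrm{KL}(w_t\|q_t)=\eta\,\mathbb E_{w_t}\xi+\ln\mathbb E_{w_t}e^{-\eta\xi}\le\eta^2\delta_t^2/2.$$
Therefore
$$\sum_iw_t^i\ell_t^i=\mu_t+\frac{\mathrm{KL}(w_t\|q_t)-\mathrm{KL}(w_t\|q_{t-1})}{\eta}\le\mu_t+\rho_t.\tag{2}$$

If two distributions satisfy $q'\ge e^{-\epsilon}q$ coordinatewise, their total variation distance is at most $\epsilon$. Applying this along $w_t,q_t,q_{t-1},w_{t-1}$ gives
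$$\mathrm{TV}(w_t,w_{t-1})\le\eta(\mu_t+2\delta_t+2\delta_{t-1}).$$

Write $y_t-y_{t-1}=\sum_iw_t^i(u_t^i-u_{t-1}^i)+\zeta_t$, where $\zeta_t=\sum_i(w_t^i-w_{t-1}^i)u_{t-1}^i$. The diameter bound gives $\|\zeta_t\|\le\mathrm{TV}(w_t,w_{t-1})$. Since $c(v)\le c(v-\zeta)+\|v\|\|\zeta\|$, Jensen's inequality and (2) yield
$$\ell_t\le(1+\eta s_t)\mu_t+\rho_t+2\eta s_t(\delta_t+\delta_{t-1}).$$
Multiply by $1-\eta s_t\in[0,1]$ and use $s_t\le1$ to obtain
$$(1-\eta s_t)\ell_t\le\mu_t+\rho_t+2\eta(\delta_t+\delta_{t-1}).$$
Summing and applying (1) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We omit the index $t$ from $s,b,\alpha,\delta,\ell$. The definitions and $s\le1$ give
$$s\le\sqrt2\,b,\qquad b^2\le\ell+\delta,\qquad \alpha^2\le h_{t-1},\qquad\sum_t\alpha h_{t-1}=\Delta_T-h_T\le\Delta_T.\tag{3}$$

**Hitting cost.** We claim that $f_t(z_t(a))\le a^2+h_t$. This holds for $t=0$. If $a\ge b$, then $b<1$, so $f_t(y_t)\le b^2+\delta\le a^2+h_t$. If $a<b$, convexity and induction give
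$$f_t(z_t(a))\le\delta+(1-\alpha)(a^2+h_{t-1})\le a^2+h_t.$$
This proves the claim. Using it for $a<b$, together with $h_t\le h_{t-1}+\delta$, we get
$$f_t(x_t)\le f_t(y_t)+\kappa\big[-bf_t(y_t)+b^3/3+bh_{t-1}+\delta\big].\tag{4}$$

**Switching cost.** Let $D_t(a)=\|z_t(a)-y_t\|\le1$, and put
$$J_t=\int_b^1D_{t-1}(a)\,da,\qquad Q_t=\int_b^1aD_{t-1}(a)\,da .$$
Then $sJ_t\le\sqrt2\,bJ_t\le\sqrt2\,Q_t$, and
$$J_t^2=2\int_b^1D_{t-1}(a)\int_b^aD_{t-1}(a')\,da'\,da\le2Q_t .$$

A particle with $a<b$ moves by at most $\alpha$, and $D_t(a)\le D_{t-1}(a)+s+\alpha$. A particle with $a\ge b$ moves by at most $s+D_{t-1}(a)$, and $D_t(a)=0$. So the nonnegative potential $\int_0^1aD_t(a)\,da$ starts at zero and increases by at most $b^2(s+\alpha)/2-Q_t$ in round $t$. It follows that
$$\sum_tQ_t\le\frac12\sum_tb^2(s+\alpha).\tag{5}$$

The same movement bounds give $\|x_t-x_{t-1}\|\le(1-\kappa b)s+\kappa(b\alpha+J_t)$. Hence
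$$\begin{aligned}
c(x_t-x_{t-1})&\le\tfrac12(1-\kappa b)^2s^2+\kappa s(b\alpha+J_t)+\kappa^2(b^2\alpha^2+J_t^2)\\
&\le\tfrac12s^2+\kappa\big[-bs^2+\tfrac1{24}b^3+\tfrac32b^2\alpha+\tfrac32Q_t\big].
\end{aligned}\tag{6}$$
The second line uses $s\le\sqrt2b$, $b\le1$, $\alpha\le1$, $\kappa\le1/24$ and $\sqrt2+2\kappa\le3/2$.

**Total.** Combining (4), (5) and (6),
$$\frac{\mathrm{Cost}(x)-\sum_t\ell}{\kappa}\le\sum_t\Big[-bf_t(y_t)-bs^2+\tfrac38b^3+\tfrac34b^2s+\tfrac94b^2\alpha+bh_{t-1}+\delta\Big].$$
We apply three inequalities:
$$\tfrac34b^2s\le\tfrac12bs^2+\tfrac9{32}b^3,\qquad
\tfrac94b^2\alpha\le\tfrac18b^3+108\alpha^3,\qquad
bh_{t-1}\le\tfrac1{16}b^3+4\alpha h_{t-1}.$$
The first two are AM–GM. The third holds because either $h_{t-1}\le b^2/16$ or $b\le4\alpha$. By (3), each bracket is then at most
$$-b\ell+\tfrac{27}{32}b^3+112\,\alpha h_{t-1}+\delta\le-\tfrac5{32}b\ell+112\,\alpha h_{t-1}+2\delta .$$
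Finally $\frac5{32}b\ge\frac{5}{32\sqrt2}s\ge\frac s{10}$. Summing with the last part of (3) proves the lemma. ∎

## Appendix C. Proofs of Theorems 1 and 5

With $\kappa=10\eta$ and $x_0=y_0$, Lemmas 1 and 2 give
$$\mathrm{MR}\le\frac{\ln N}\eta+1144\,\eta\Delta_T+\sum_t\rho_t.\tag{7}$$
Theorem 1 is the case $W=2V$ of the next lemma.

**Lemma 3.** Under Assumption 1, for every $W>0$ there is an agent $A_W$, not depending on $T$, with $\mathrm{MR}\le263\sqrt{W\ln N}$ whenever $\Delta_T\le W$. This holds even if the known starting points $x_0,u_0^1,\dots,u_0^N$ differ.

*Proof.* Suppose first that $W\ge\ln N$. Run Algorithm 1 with $\eta=\frac1{240}\sqrt{(\ln N)/W}$. Since $\delta_t\le1$, we have $\sum_t\rho_t\le\eta W/2$. Starting from $x_0$ instead of $y_0$ adds at most $1/2\le\ln N$. So (7) gives $\mathrm{MR}\le246\sqrt{W\ln N}$.

Now suppose that $W<\ln N$, and let
$$m=\lceil\sqrt{(\ln N)/W}\rceil\le2\sqrt{(\ln N)/W}.$$
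Let $B_k=\{(k-1)m+1,\dots,km\}$ and $K=\lfloor T/m\rfloor$. For the analysis, put $f_t=f_T$ for $t>T$ and $W_k=\sum_{t\in B_k}\delta_t$. Define a coarse instance with $K$ rounds by
$$U_0^i=u_0^i,\qquad U_k^i=\frac1m\sum_{t\in B_k}u_t^i,\qquad F_k=m^2f_{km}.$$
Its variation is at most $m^2W$. Write $\mathrm{Cost}'$ for its cost.

Run Algorithm 1 on the coarse instance with $\eta=1/240$. Let $X_k$ be its outputs, with $X_0=\frac1N\sum_iU^i_0$. By (7) and the bound $\rho_t\le2\delta_t$,
$$\mathrm{Cost}'(X)\le\min_i\mathrm{Cost}'(U^i)+240\ln N+7m^2W.\tag{8}$$
The point $X_k$ is available at the end of block $k$. During block $k+1$ the agent moves at constant velocity from $X_{k-1}$ to $X_k$, where $X_{-1}=x_0$.

Block 1 costs at most $\frac1{2m}+mW$. For $1\le k\le K$, convexity bounds the cost of block $k+1$ by
$$\frac{c(X_k-X_{k-1})}m+\frac{m-1}2f_{(k-1)m}(X_{k-1})+\frac{m+1}2f_{km}(X_k)+m(W_k+W_{k+1}).$$
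The losses are nonnegative and $f_0=0$, so
$$\mathrm{Cost}(x)\le\frac{\mathrm{Cost}'(X)}m+\frac1{2m}+3mW.\tag{9}$$

For an expert $u$, let $v_t=u_t-u_{t-1}$, with $v_t=0$ for $t\le0$. Then
$$U_k-U_{k-1}=\frac1m\sum_{t\in B_k}\sum_{j=0}^{m-1}v_{t-j}.$$
Jensen's inequality gives $\sum_kc(U_k-U_{k-1})\le m\sum_tc(v_t)$ and $F_k(U_k)\le m\sum_{t\in B_k}f_t(u_t)+m^2W_k$. Thus $\mathrm{Cost}'(U)/m\le\mathrm{Cost}(u)+mW$. Together with (8) and (9),
$$\mathrm{MR}\le\frac{241\ln N}m+11mW\le263\sqrt{W\ln N}.\qquad∎$$

*Proof of Theorem 5.* In an initial phase, the agent stays still while $\Delta_{t-1}=0$. Afterwards, round $t$ belongs to phase $j\in\mathbb Z$ if $2^{j-1}<\Delta_{t-1}\le2^j$. This is known before the round. At the start of phase $j$, the agent launches a new copy of $A_{2^j}$ from the current positions.

Let phase $j$ be $[t_1,t_2]$. Replacing its last loss by $f_{t_2-1}$ changes no action within the phase, and changes the regret to any expert by at most $2\delta_{t_2}$. Since $f_t\le\Delta_t$, the modified phase, viewed as a new instance starting from the zero function, has variation at most $\Delta_{t_2-1}\le2^j$. By Lemma 3, the phase contributes at most $263\sqrt{2^j\ln N}+2\delta_{t_2}$ against every expert. The initial phase contributes at most $\delta_{t_2}$, where $t_2$ is its last round.

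We have $\delta_{t_2}\le\min\{1,\Delta_{t_2}\}\le\sqrt{\Delta_{t_2}}$. If another phase $j'$ follows, then $\Delta_{t_2}\le2^{j'}$. Otherwise $\Delta_{t_2}=\Delta_T$. The phase indices are distinct and satisfy $2^j<2\Delta_T$. Summing the geometric series gives $\mathrm{MR}=O(\sqrt{\Delta_T\ln N})$, and $\Delta_T\le2V_f$. ∎

## Appendix D. Proofs of the Lower Bounds

We build a random reference path that the agent cannot beat in expectation, while its translates have fluctuating costs. Splitting time into epochs with independent signs is a standard device (see, e.g., [13]). In this appendix $c(v)=\|v\|^\sigma/\sigma$ with $1\le\sigma\le2$.

**Common construction.** Fix a unit vector $e$. An *excursion* consists of points $Y_0=0,Y_1,\dots,Y_n=0$ and subgradients $p_j\in\partial c(Y_j-Y_{j-1})$. Its *momenta* are $\pi_j=p_j(e)$, with $\pi_{n+1}=0$. Its *slopes* are $g_j=\pi_{j+1}-\pi_j$, which sum to $-\pi_1$. We require $\pi_1>0$.

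There are $L\le\log_2N$ epochs. Each has $M$ rest rounds, with $M$ even, followed by $k$ copies of the excursion. Each copy has an independent uniform sign $\varepsilon$. In the $j$-th round of a copy, the reference point, momentum and slope are
$$(\bar x_t,\bar\pi_t,\bar g_t)=\varepsilon\,(Y_j,\pi_j,g_j).$$
All three are zero in rest rounds and after the last epoch.

Fix $r>0$. For each $\tau\in\{\pm1\}^L$ there is an expert that plays $\bar x_t+\tau_lre$ during the excursions of epoch $l$. In the first half of each rest period it returns to $0$, and in the second half it moves to $\tau_lre$, each at constant velocity. It stays still after the last epoch. We duplicate experts to reach $N$. The step lengths depend on neither $\tau$ nor the signs, as used in Remark 1.

**Lemma 4.** Suppose that the agent plays points $x_t=\bar x_t+\omega_te$. Suppose also that $f_t(\bar x_t+\omega e)=f_t(\bar x_t)+\bar g_t\omega$ for every offset $\omega$ used by the agent or an expert, and that $f_t$ is determined by the signs of the excursions begun by round $t$. Then
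$$\mathbb E\,\mathrm{MR}\ge L\Big(\tfrac12r\pi_1\sqrt k-M\,c(2re/M)\Big).$$

*Proof.* Condition on the agent's internal randomness. Let $\mathcal F_t$ be generated by the signs of the excursions begun by round $t$. Then $\omega_t$ is $\mathcal F_t$-measurable, even if the agent sees $f_t$ first.

Put $\bar\pi_{T+1}=0$. A fresh sign has mean zero, so $\bar g_t=\mathbb E[\bar\pi_{t+1}\mid\mathcal F_t]-\bar\pi_t$ in every round. By the subgradient inequality and $\omega_0=0$,
$$\mathrm{Cost}(x)-\mathrm{Cost}(\bar x)\ge\sum_t\big[\bar g_t\omega_t+\bar\pi_t(\omega_t-\omega_{t-1})\big]=\sum_t\omega_t(\bar g_t+\bar\pi_t-\bar\pi_{t+1}).$$
The right side has mean zero.

Let $S_l$ be the sum of the $k$ signs in epoch $l$. Expert $\tau$ costs at most
$$\mathrm{Cost}(\bar x)+LM\,c(2re/M)-r\pi_1\sum_l\tau_lS_l .$$
Choose $\tau$ with $\tau_lS_l=|S_l|$. Since $\mathbb ES_l^2=k$ and $\mathbb ES_l^4\le3k^2$, Hölder's inequality gives $\mathbb E|S_l|\ge\sqrt{k/3}\ge\sqrt k/2$. ∎

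In each application below, some fixed choice of signs achieves at least the expected value.

**An instance with linear losses.** Let $e^*$ be a functional of norm one with $e^*(e)=1$, and let $f_t=\bar g_te^*$. Replacing $x_t$ by $e^*(x_t)e$ preserves the hitting costs and does not increase the switching costs. So Lemma 4 applies to every agent.

Let $M=8m$ for a positive integer $m$, and let $\gamma=4M^{-\sigma}$ and $r=1/8$. The excursion has $4m$ rounds. Its momenta are $\gamma$ times
$$2m,\,2m-1,\,\dots,\,1;\qquad -1,\,-3,\,\dots,\,-(2m-1);\qquad -2m,\,-(2m-2),\,\dots,\,-2 .$$
In particular $\pi_1=M^{1-\sigma}$. For $\sigma>1$, let $Y_j-Y_{j-1}=\mathrm{sign}(\pi_j)|\pi_j|^{1/(\sigma-1)}e$. For $\sigma=1$, let all $Y_j=0$, and note that $|\pi_j|\le1$. In both cases $\pi_je^*\in\partial c(Y_j-Y_{j-1})$.

The positive and negative momenta have the same magnitudes, so the path returns to $0$. It takes $2m$ forward steps of length at most $1/M$, so $\|Y_j\|\le1/4$ and all experts stay in $\chi$.

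The slopes form four constant runs, with values $-\gamma,-2\gamma,-\gamma,2\gamma$. Since $2\gamma\le1$, the losses are 1-Lipschitz. Counted from zero and back to zero, the slopes have total variation $8\gamma$. As $|e^*|\le1/2$ on $\chi$, each excursion adds at most $4\gamma$ to $V_f$. The instance therefore satisfies
$$\text{rounds used}\le\tfrac32LkM,\qquad V_f\le\frac{16Lk}{M^\sigma},\qquad \mathbb E\,\mathrm{MR}\ge LM^{1-\sigma}\Big(\frac{\sqrt k}{16}-\frac{4^{-\sigma}}\sigma\Big).\tag{10}$$

*Proof of Theorem 2.* For $\sigma=2$, (10) gives $\mathbb E\,\mathrm{MR}\ge L\sqrt k/(32M)$. Let $\Lambda=\min\{\log_2N,T^{2/3}V^{1/3}\}\ge1$. We must reach $\Omega(\sqrt{V\Lambda})$.

If $\Lambda\le V$, take
$$M=8,\qquad n_0=\max\{1,\lfloor V/12\rfloor\},\qquad L=\min\{\lfloor\Lambda\rfloor,n_0\},\qquad k=\lfloor n_0/L\rfloor.$$
The instance uses at most $12n_0\le T$ rounds, and $V_f\le n_0/4\le V$. Since $n_0\ge V/24$ and $L\ge\Lambda/24$, we have $L\sqrt k\ge\sqrt{Ln_0/2}=\Omega(\sqrt{V\Lambda})$.

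If $\Lambda>V$, take
$$k=1,\qquad L=\max\{1,\lfloor\Lambda/24\rfloor\},\qquad M=8\lceil\sqrt{L/V}\rceil\le16\sqrt{\Lambda/V}.$$
Then $V_f\le V/4$. If $L=1$, the instance uses at most 12 rounds. Otherwise it uses at most $\Lambda^{3/2}V^{-1/2}\le T$ rounds. Since $L\ge\Lambda/48$, we have $L/M=\Omega(\sqrt{V\Lambda})$.

For the upper bound, Theorem 1 gives the first term of the minimum. For the second, ignore the experts and play $x_t=(1-\alpha)x_{t-1}+\alpha\theta_{t-1}$ with $\alpha=(V/T)^{1/3}$. For normalized losses,
$$f_t(x_t)\le(1-\alpha)f_{t-1}(x_{t-1})+\delta_t.$$
Hence $\mathrm{MR}\le\mathrm{Cost}(x)\le2V/\alpha+T\alpha^2/2=\frac52T^{1/3}V^{2/3}$. ∎

*Proof of Theorem 4.* In (10), take $L=1$, $M=8\lfloor T^{1/(\sigma+1)}/8\rfloor$ and $k=\lfloor M^\sigma/16\rfloor$. For large $T$ we have $k\ge64$. Then $V_f\le1$, at most $M^{\sigma+1}\le T$ rounds are used, and
$$\mathbb E\,\mathrm{MR}\ge M^{1-\sigma}\sqrt k/32=\Omega(M^{1-\sigma/2})=\Omega\big(T^{(2-\sigma)/(2\sigma+2)}\big).\qquad∎$$

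*Proof of Theorem 3.* Here $\sigma=2$. We use a second coordinate to make one function supply all the required slopes. By Auerbach's lemma there are unit vectors $e_1,e_2$ and functionals $e_1^*,e_2^*$ of norm one with $e_i^*(e_j)=\mathbf 1\{i=j\}$. Let $e=e_1$ and $\nu=1/150$, and take the excursion
$$Y_1=\nu(2e_1+e_2),\qquad Y_2=2\nu e_2,\qquad Y_3=0 .$$

Recall that $p\in\partial c(v)$ exactly when $p(v)=\|v\|^2$ and $\|p\|_*=\|v\|$. Choose any subgradients $p_1,p_2$, and choose $p_3=-2\nu e_2^*$. Then $\pi_3=0$ and $|\pi_1|,|\pi_2|\le3\nu$. Hence $g_3=0$ and $|g_1|,|g_2|\le6\nu$. Since $\|Y_1\|\ge e_1^*(Y_1)=2\nu$,
$$2\nu\pi_1=\|Y_1\|^2-\nu p_1(e_2)\ge\|Y_1\|(\|Y_1\|-\nu)\ge2\nu^2 ,$$
so $\pi_1\ge\nu$.

Put $\gamma_0=0$, $\gamma_{\pm1}=\pm g_1$ and $\gamma_{\pm2}=\pm g_2$, and define
$$f(x)=\max_{j\in\{-2,\dots,2\}}\Big\{\gamma_je_1^*(x)+36\big(2j\nu\,e_2^*(x)-j^2\nu^2\big)\Big\}.$$
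This function is convex, with Lipschitz constant at most $6\nu+144\nu=1$. As $f(0)=0$, we have $|f|\le1/2$ on $\chi$.

Suppose that $e_2^*(x)=j\nu$ and $|e_1^*(x)|\le3\nu$. Then piece $j$ exceeds any other piece $j'$ by at least $36\nu^2(j-j')^2-12\nu\cdot3\nu\ge0$. Taking $r=\nu/4$, we conclude that
$$f(\bar x_t+\omega e_1)=f(\bar x_t)+\bar g_t\omega\qquad\text{for }|\omega|\le r.$$
All experts lie on this segment, so an averaging agent does too.

Lemma 4 with $M=2$ gives
$$\mathbb E\,\mathrm{MR}\ge L\nu^2\big(\sqrt k/8-1/16\big)\ge L\nu^2\sqrt k/16,$$
using at most $5Lk$ rounds. Take $n_0=\lfloor T/5\rfloor$, $L=\min\{\lfloor\log_2N\rfloor,n_0\}$ and $k=\lfloor n_0/L\rfloor$. Then $L\sqrt k\ge\sqrt{Ln_0/2}=\Omega(\min\{T,\sqrt{T\ln N}\})$.

For the upper bound, play $y_t$ itself. Since $s_t\le1$, $\delta_t\le1$ and $\ell_t\le3/2$, Lemma 1 gives $\mathrm{MR}\le(\ln N)/\eta+6\eta T$. If $\ln N\le T$, take $\eta=\sqrt{(\ln N)/T}$. Otherwise use $\mathrm{MR}\le3T/2$. ∎

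## References

[1] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Mixing predictions for online metric algorithms. arXiv:2304.01781, 2023.

[2] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX/RANDOM*, 2015.

[3] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

[4] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.

[5] N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

[6] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

[7] A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. In *ALT*, 2019.

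[8] Q. Liu, Z. Li, and Z. Fang. Online convex optimization with switching costs: Algorithms and performance. In *WiOpt*, 2022.

[9] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[10] D. Rutten, N. Christianson, D. Mukherjee, and A. Wierman. Smoothed online optimization with unreliable predictions. arXiv:2202.03519, 2022.

[11] L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

[12] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

[13] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[14] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Dynamic regret of convex and smooth functions. In *NeurIPS*, 2020.
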